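# Regret-Minimizing Contracts: A Short Proof via Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a principal who knows only that the agent's action costs lie in a set of $L_\infty$-diameter $\delta$, with rewards and costs in $[0,1]$. Bernasconi, Castiglioni, and Marchesi (2024) proved that some deterministic contract has regret at most $4\sqrt{2\delta}$. They also proved that, for $\delta\le 1/2$, there are instances in which every menu of randomized contracts has regret at least $\sqrt{2\delta}/4$.

We give a short, self-contained proof of this theorem. For the upper bound, a single *optimistic* benchmark replaces the continuity analysis of the principal's optimal utility, and the bound drops to $2\sqrt{2\delta}$. For the lower bound, we add two inequalities that hold for every menu, so no structural reduction is needed. As a separate complement, we show that the leading constant $2\sqrt2$ is the best possible for deterministic contracts as $\delta\to0$.

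## 1 Introduction

In a *hidden-action principal-agent problem*, an agent privately takes a costly action, and the action produces a random outcome that a principal cares about. The principal influences this choice through a *contract*, which attaches a payment to each outcome. An optimal contract typically leaves the agent indifferent among several actions. Hence, a tiny error about the agent's costs may destroy most of the principal's utility.

Bernasconi et al. (2024) quantify the price of guarding against such errors. In their *principal-agent problem under uncertainty* (PAPU), the cost vector is an unknown element of a set $\mathcal C$. A contract, or a menu, $\Gamma$ is judged by its *regret*

$$\mathcal R(\Gamma):=\sup_{c\in\mathcal C}\big\{\mathrm{OPT}(c)-U(\Gamma,c)\big\},$$

where $U(\Gamma,c)$ is the principal's utility and $\mathrm{OPT}(c)$ is the utility of a principal who knows $c$. Their main theorem (Theorem 4.4 together with Proposition 4.6) says that the worst-case regret grows as the square root of the diameter $d(\mathcal C)$, whether or not menus and randomization are allowed. This paper asks: *How little is needed to prove it?*

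### 1.1 Our Contributions

We prove the theorem in its original generality, with the same lower bound and half the upper bound. The formal statements are Theorem 3.3 and Proposition 3.5.

**Theorem (Informal).** *In every PAPU instance, some deterministic contract has regret at most $2\sqrt{2d(\mathcal C)}$. For every $\delta\in[0,1/2]$, there is an instance with $d(\mathcal C)=\delta$ in which all menus of randomized contracts have regret at least $\sqrt{2\delta}/4$.*

#### 1.1.1 Part One: The Short Proof

The original upper bound starts from an optimal contract for an arbitrary cost vector and *linearizes* it, which means handing the agent a small share of the principal's utility. Since the benchmark $\mathrm{OPT}(c)$ moves with $c$, a Hölder estimate for $\mathrm{OPT}$ is then required. This is obtained by linearizing a second time.

We never compare the optimal utilities of two cost vectors. Instead, we relax the incentive constraints by $d(\mathcal C)$ at the coordinatewise lowest costs. The resulting value dominates all the benchmarks at once, and one linearization recovers almost all of it against every agent.

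The original lower bound performs four reductions: to menus of size two, to payments on one outcome, to a single randomized contract, and to a support of two specific contracts. It then solves a $2\times2$ game. We keep the instance and drop all five steps. We bound the principal's utilities against the two possible agents in terms of the same expected payment, which cancels when the bounds are added.

The whole proof is in Appendix A.1 and uses no external result. For completeness, Appendix A.2 also derives the companion Hölder-continuity theorem of Bernasconi et al. (2024).

#### 1.1.2 Part Two: The Leading Constant

Section 4, on which the short proof does not depend, shows that the new upper bound has no first-order slack. For $\delta\in(0,1/8]$, the worst-case regret of deterministic contracts over instances of diameter $\delta$ lies between $2\sqrt{2\delta}-9\delta$ and $2\sqrt{2\delta}-2\delta$.

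### 1.2 Related Works

**Works on Contracts With Uncertain Costs.** The model, the theorem, and the two-action instance of Definition 3.4 are due to Bernasconi et al. (2024). Theirs is the only earlier proof of the theorem that we know. Our lower bound uses the standard information-rent observation that a low-cost agent can imitate a high-cost one. They use this observation too, to reduce a menu to a single element.

**Works on Approximate Incentive Compatibility.** Linearization is not our idea. Lemma 3.1 is the conversion result of Dütting et al. (2021, Proposition A.4 in the arXiv version), which we reprove. Solving a problem with relaxed incentive constraints is also an established device. It appears in that work and, with estimated parameters, in Zuo (2024). Our contribution to the upper bound is to choose one relaxation that dominates the benchmarks of the entire uncertainty set.

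Bacchiocchi et al. (2025) show that the loss in Lemma 3.1 is essentially unavoidable against an agent who plays the worst approximate best response. Their benchmark is fixed, whereas in Section 4 it changes with the costs chosen by the adversary.

**Related Results in Economics.** Profit sharing as a protection against a misspecified model appears earlier in Madarász and Prat (2017) for screening, and in Carroll and Meng (2016) for moral hazard.

## 2 Preliminaries

This section recalls the model of Bernasconi et al. (2024).

### 2.1 Instances and Contracts

A PAPU instance consists of:

- a set $A$ of $n$ actions and a set $\Omega$ of $m$ outcomes;
- a distribution $F_a$ over $\Omega$ for each $a\in A$;
- a reward vector $r\in[0,1]^m$;
- a nonempty set $\mathcal C\subseteq[0,1]^n$ of cost vectors, with diameter $d(\mathcal C):=\sup_{c,c'\in\mathcal C}\|c-c'\|_\infty$.

Some action has cost zero under every $c\in\mathcal C$, so the agent is always willing to participate.

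A *deterministic contract* is a vector $p\in\mathcal P:=\mathbb R_+^m$. A *randomized contract* is a discrete distribution over $\mathcal P$ with finite expected payments. A *menu* $\Gamma$ is a finite nonempty set of randomized contracts. The agent picks an element of the menu that maximizes their expected utility, sees the contract drawn from it, and then acts.

### 2.2 Best Responses and Regret

Under contract $p$ and costs $c$, action $a$ gives $F_a\cdot p-c_a$ to the agent and $F_a\cdot(r-p)$ to the principal. For $\eta\ge0$ and any $c\in\mathbb R^n$, we call $a$ an *$\eta$-best response to $p$ for $c$* if

$$F_a\cdot p-c_a\ \ge\ F_b\cdot p-c_b-\eta\qquad\text{for all } b\in A.$$

The agent plays a *best response*, which is the case $\eta=0$. All ties are resolved in the principal's favor.

We write $U(p,c)$ and $U(\Gamma,c)$ for the principal's resulting expected utility, and we set $\mathrm{OPT}(c):=\max_{p\in\mathcal P}U(p,c)$. The regret $\mathcal R$ is defined as in Section 1. It is always nonnegative, and the zero contract has regret at most $1$.

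## 3 Worst-Case Regret Guarantees via Optimism

Section 3.1 states the two halves of the main theorem, and Section 3.2 treats scaled uncertainty sets. The proofs are in Appendix A.

### 3.1 Deterministic Contracts Are Worst-Case Optimal Up to a Constant

We start with the known fact that profit sharing turns approximate incentives into exact ones.

**Lemma 3.1** (Dütting et al., 2021). *Let $\alpha\in(0,1]$, and let $a$ be an $\alpha^2$-best response to $p\in\mathcal P$ for $c\in\mathcal C$. Then*

$$U\big(p+\alpha(r-p),\,c\big)\ \ge\ F_a\cdot(r-p)-2\alpha+\alpha^2 .$$

It remains to decide which contract to linearize.

**Definition 3.2** (Optimistic pair). Given $\ell\in\mathbb R^n$ and $\delta\ge0$, an *optimistic pair* is a pair $(a,p)\in A\times\mathcal P$ that maximizes $F_a\cdot(r-p)$ subject to $a$ being a $\delta$-best response to $p$ for $\ell$.

For each fixed $a$, this is a linear program with objective at most $1$. It is feasible when $a$ minimizes $\ell_a$, by taking $p=0$. Thus an optimistic pair exists and can be found by solving $n$ linear programs.

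**Theorem 3.3.** *Suppose that $\mathcal C\subseteq \ell+[0,\delta]^n$ with $\delta\in(0,1/2]$, and let $(a,p)$ be an optimistic pair for $\ell$ and $\delta$. Then*

$$\mathcal R\big(p+\sqrt{2\delta}\,(r-p)\big)\ \le\ 2\sqrt{2\delta}-2\delta .$$

*In particular, every PAPU instance has a deterministic contract with regret at most $2\sqrt{2d(\mathcal C)}$.*

The reason is that the constraint in Definition 3.2 sits between two others. It follows from being a best response for *some* $c\in\mathcal C$, and it implies being a $2\delta$-best response for *every* $c\in\mathcal C$.

The construction also works with the information used by the original one, namely one vector $c^\circ\in\mathcal C$ and the diameter $d=d(\mathcal C)$. For $d\in(0,1/4]$, taking $\ell_b=c^\circ_b-d$ and $\delta=2d$ gives regret at most $4\sqrt d$.

For the lower bound, we use the following instance.

**Definition 3.4** (Two-action instance; Bernasconi et al., 2024). Let $\delta\in[0,1/2]$ and $\alpha:=\sqrt{2\delta}$.

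- There are two outcomes $\omega_1$ and $\omega_2$, with rewards $1$ and $0$.
- Action $a_1$ always yields $\omega_1$. Action $a_2$ yields $\omega_1$ with probability $1-\alpha$.
- The possible cost vectors are $c^0:=(0,0)$ and $c^1:=(\delta,0)$, so $d(\mathcal C)=\delta$.

**Proposition 3.5.** *In the instance of Definition 3.4, every menu $\Gamma$ of randomized contracts satisfies $\mathcal R(\Gamma)\ge\sqrt{2\delta}/4$.*

Informally, whatever the principal gains by motivating the agent with costs $c^1$ is paid out again to the agent with costs $c^0$.

### 3.2 Scaling the Uncertainty Set

Let $\mathcal C$ be convex and fix $c^\circ\in\mathcal C$. For $s\in[0,1]$, let $\rho(s)$ be the infimum of the regret over deterministic contracts when the uncertainty set is $\mathcal C_s:=c^\circ+s(\mathcal C-c^\circ)$. Lemma 3.1 also yields Theorem 4.8 of Bernasconi et al. (2024). Here the argument is essentially theirs.

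**Theorem 3.6.** *If $\mathcal C$ is convex and $0\le s\le s+h\le1$, then $0\le\rho(s+h)-\rho(s)\le4\sqrt{2h}$.*

## 4 Can the Leading Constant Be Improved?

For deterministic contracts, it cannot. We build an instance in which every cost vector has a benchmark close to $1$, yet every contract can be made to induce a poor action.

**Definition 4.1** (Three-group instance). Let $\delta\in(0,1/8]$, and set

$$\sigma:=\sqrt\delta,\qquad Z:=\{0,\sigma,2\sigma,\dots\}\cap[0,2\sqrt2),\qquad \varphi(z):=\max\{2-z,1\}.$$

- The outcomes are $\omega_0,\omega_1,\omega_2$, with rewards $0,1,1$.
- An *opt-out* action has cost zero and always yields $\omega_0$.
- For each $x\in\{0,\frac12,1\}$ and $z\in Z$, there is a *productive* action $(x,z)$. It yields $\omega_0,\omega_1,\omega_2$ with probabilities $\sigma z$, $(1-\sigma z)x$, and $(1-\sigma z)(1-x)$.
- The *nominal cost* of $(x,z)$ is $\delta\varphi(z)$ if $x=\frac12$, and $\delta\varphi(z)+2\delta$ otherwise.
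- The set $\mathcal C$ has one vector $c^{i,b}$ for each $i\in\{0,1\}$ and each productive action $b=(x,z)$ with $x\ne i$. It is obtained from the nominal costs by discounting both $(i,0)$ and $b$ by $\delta$.

All costs lie in $[0,4\delta]$, and $d(\mathcal C)=\delta$.

**Proposition 4.2.** *In the instance of Definition 4.1, every deterministic contract $p$ satisfies $\mathcal R(p)\ge2\sqrt{2\delta}-9\delta$.*

The first discount keeps the benchmark high, while the second steers the agent. The group $x=\frac12$ lets the adversary place the first discount on an action that the agent will not play.

## Appendix

Appendix A proves the results of Section 3, and Appendix B proves the result of Section 4. We abbreviate $p_{\omega_j}$ as $p_j$.

## A Proofs Omitted From Section 3

### A.1 The Main Theorem

**Proof of Lemma 3.1.** Let $b$ be the action played under $q:=p+\alpha(r-p)\in\mathcal P$. Then

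$$F_b\cdot q-c_b\ge F_a\cdot q-c_a\qquad\text{and}\qquad F_a\cdot p-c_a\ge F_b\cdot p-c_b-\alpha^2 .$$

Adding these inequalities and dividing by $\alpha$ gives $F_b\cdot(r-p)\ge v-\alpha$, where $v:=F_a\cdot(r-p)\le1$. Therefore

$$U(q,c)=(1-\alpha)\,F_b\cdot(r-p)\ge(1-\alpha)(v-\alpha)\ge v-2\alpha+\alpha^2.\qquad\square$$

**Proof of Theorem 3.3.** Let $v:=F_a\cdot(r-p)$ and $\alpha:=\sqrt{2\delta}$, and fix $c\in\mathcal C$. Since $c-\ell\in[0,\delta]^n$, switching between $c$ and $\ell$ changes the agent's utility difference between any two actions by at most $\delta$. This has two consequences.

1. A best response to any contract for $c$ is a $\delta$-best response to it for $\ell$. By the maximality of $v$, we get $\mathrm{OPT}(c)\le v$.
2. The action $a$ is a $2\delta$-best response to $p$ for $c$. By Lemma 3.1, we get $U(p+\alpha(r-p),c)\ge v-2\alpha+\alpha^2$.

Subtracting proves the first claim.

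For the second claim, if $0<d(\mathcal C)\le1/2$, take $\ell_b:=\inf_{c\in\mathcal C}c_b$ and $\delta:=d(\mathcal C)$. If $d(\mathcal C)=0$, use an optimal contract for the only cost vector. If $d(\mathcal C)>1/2$, use the zero contract. $\square$

**Proof of Proposition 3.5.** We may assume $\delta>0$. Action $a_1$ is a best response to $p$ for $c^1$ exactly when $p_1-p_2\ge\delta/\alpha=\alpha/2$. The contracts $(0,0)$ and $(\alpha/2,0)$ thus show that

$$\mathrm{OPT}(c^0)+\mathrm{OPT}(c^1)\ge 1+(1-\alpha/2).$$

Moreover, every contract $p$ satisfies $U(p,c^1)\le1-\alpha+p_1$. Indeed, if $a_2$ is played, the expected reward is only $1-\alpha$. If $a_1$ is played, the utility is $1-p_1$ and $p_1\ge\alpha/2$.

Let $\gamma\in\Gamma$ be the choice of the agent with costs $c^1$, and let $s:=\mathbb E_{p\sim\gamma}[p_1]$. The agent with costs $c^0$ can earn $s$ by choosing $\gamma$ and playing $a_1$, so that agent's expected payment is at least $s$. Hence

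$$U(\Gamma,c^0)\le1-s\qquad\text{and}\qquad U(\Gamma,c^1)\le1-\alpha+s .$$

Adding these gives $2\mathcal R(\Gamma)\ge(2-\alpha/2)-(2-\alpha)=\alpha/2$. $\square$

This completes the proof of the main theorem.

### A.2 Scaled Uncertainty Sets

**Proof of Theorem 3.6.** Convexity gives $\mathcal C_s\subseteq\mathcal C_{s+h}$, and hence the first inequality. Since $0\le\rho\le1$, for the second we may assume $0<h\le1/2$. Let $\alpha:=\sqrt{2h}$.

Each $c=c^\circ+(s+h)(x-c^\circ)$ with $x\in\mathcal C$ is within $L_\infty$-distance $h$ of $c':=c^\circ+s(x-c^\circ)\in\mathcal C_s$. A best response for either vector is therefore an $\alpha^2$-best response for the other. Lemma 3.1 gives $\mathrm{OPT}(c')\ge\mathrm{OPT}(c)-2\alpha$. It also gives $U(p+\alpha(r-p),c)\ge U(p,c')-2\alpha$ for every $p\in\mathcal P$. Thus

$$\mathrm{OPT}(c)-U\big(p+\alpha(r-p),c\big)\le\mathrm{OPT}(c')-U(p,c')+4\alpha .$$

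Take the supremum over $c\in\mathcal C_{s+h}$ and then the infimum over $p$. $\square$

## B Proofs Omitted From Section 4

**Proof of Proposition 4.2.** Let $B:=1-2\sqrt2\,\sigma+3\delta$. Since $\delta\le1/8$, we have $1-2\sqrt2\,\sigma\ge0$, and so $B>0$. The proposition follows by subtracting the two bounds below.

**Part I:** *Every $c\in\mathcal C$ has $\mathrm{OPT}(c)\ge1-6\delta$.*

By symmetry, let $c=c^{1,b}$. Pay $6\delta$ on $\omega_1$ and nothing elsewhere. Action $(1,0)$ costs $3\delta$ and gives the agent utility $3\delta$. Every other action $(1,z)$ earns at most $6\delta$ and costs at least $3\delta$. All remaining actions earn at most $3\delta$. So $(1,0)$ is a best response, and it gives the principal $1-6\delta$.

**Part II:** *For every $p\in\mathcal P$, some $c\in\mathcal C$ has $U(p,c)\le B$.*

By symmetry, assume $p_1\le p_2$. Let $t_x:=xp_1+(1-x)p_2-p_0$, so that action $(x,z)$ earns $p_0+(1-\sigma z)t_x$. Since $t_1\le t_{1/2}$, at nominal costs the agent prefers $(\frac12,z)$ to $(1,z)$ by at least $2\delta$.

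Fix a productive action $(x,y)$ that is best for the agent among productive actions at nominal costs. Then $x\neq1$, and $(1,0)$ stays strictly worse than $(x,y)$ even after a discount of $\delta$.

Set $\tau:=t_x/\sigma$ and $f(z):=\tau z+\varphi(z)$. Up to a term independent of $z$, the agent's nominal utility from $(x,z)$ is $-\delta f(z)$. The principal's utility from this action is

$$u(z):=(1-\sigma z)(1-\sigma\tau)-p_0.$$

It suffices to find $z\in Z$ such that

$$f(z)-1<f(y)\qquad\text{and}\qquad u(z)\le B. \tag{1}$$

Indeed, take $b=(x,z)$ and costs $c^{1,b}$. The first inequality makes $b$ the unique best productive action. The agent then plays $b$ or opts out, so the principal gets at most $\max\{u(z),0\}\le B$.

We establish (1) in three cases.

*Case $\tau\le0$.* Take $z=\max Z\ge2\sqrt2-\sigma$. The function $f$ is nonincreasing, so $f(z)\le f(y)$. Also, $u(z)$ is at most the expected reward $1-\sigma z\le B$.

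*Case $\tau\ge2\sqrt2$.* Take $z=y$. Then $u(z)\le(1-\sigma z)(1-2\sqrt2\,\sigma)\le B$.

*Case $0<\tau<2\sqrt2$.* Take the largest $z\in Z$ with $\tau+z<2\sqrt2$, so that $\tau+z\ge2\sqrt2-\sigma$. The product of two real numbers is at most the square of their mean. Since $0<\tau+z<2\sqrt2$, this gives

$$\tau z<2,\qquad \tau(z-1)<1,\qquad(\tau-1)z<1,\qquad(\tau-1)(z-1)<1 .$$

These four inequalities say that

$$f(z)-1=\max\{\tau z,\ 1+(\tau-1)z\}<\min\{2,\ 1+\tau\}.$$

The right-hand side equals $\min\{f(0),f(1)\}$. This is at most $f(y)$, because $f$ is affine on $[0,1]$ and increasing on $[1,\infty)$. Finally,

$$u(z)\le1-\sigma(\tau+z)+\delta\tau z\le1-2\sqrt2\,\sigma+\delta+2\delta=B.\qquad\square$$
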